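# Complexity Analysis of Stochastic Denoising Regularization with Exact MMSE Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic denoising regularization (SNORE) restores an image by minimizing a data-fidelity term plus a Gaussian average of a smoothed negative log-prior. The analysis of SNORE Prox by Renaud, Hermant and Papadakis yields an $\varepsilon$-critical point in $O(d\Delta\varepsilon^{-4})$ denoiser calls, in dimension $d$ and with initial gap $\Delta$. We determine how far any algorithm can improve this bound when the denoiser is the exact MMSE denoiser of the prior and is $2$-Lipschitz. Standard variance reduction uses $O(N_*)$ calls, where
$$N_*=\sqrt d\,\Delta\,\varepsilon^{-3}+d\,\varepsilon^{-2}.$$
We prove that every randomized algorithm needs $N_*^{1-o(1)}$ calls in the worst case, even if it can evaluate the exact denoiser and its Jacobian at every point and every noise level. With the noise level and regularization weight normalized to one, this holds as $\varepsilon/\sqrt d\to0$, for $d\ge C\log^2(\sqrt d/\varepsilon)$ and $C\varepsilon^2\le\Delta\le d$. The lower bound is proved for zero data-fidelity and extends to inpainting, with $d$ the number of missing pixels.

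**Keywords:** Plug-and-play, oracle complexity, MMSE denoiser, lower bounds

## 1 Introduction

**Restoration with a denoiser.** Let $p$ be a prior on $\mathbb R^d$, and write $p_s=p\star\mathcal N(0,s^2I)$. By Tweedie's formula, the minimum mean square error (MMSE) denoiser at level $s$ is $D_s(x)=x+s^2\nabla\log p_s(x)$. Given a data-fidelity $f$, SNORE [2] seeks a critical point of
$$F=f+\lambda g_\sigma,\qquad g_\sigma(x)=-\mathbb E\log p_\sigma(x+\sigma z),\qquad z\sim\mathcal N(0,I).\tag{1}$$
One call to $D_\sigma$ at $x+\sigma z$ gives an unbiased estimate of $\nabla g_\sigma(x)$. These calls dominate the cost of a restoration.

**The known guarantee has order $\varepsilon^{-4}$.** Renaud, Hermant and Papadakis [1] analyze SNORE Prox, which follows each stochastic step on $g_\sigma$ with a proximal step on $f$. With a tuned step-size, their Proposition 1 gives $\|\nabla F\|\le\varepsilon$ after $O(d\Delta\varepsilon^{-4})$ calls. The constants displayed in [1] do not contain $d$, because the variance estimate in its Appendix A takes $\mathbb E\|z\|^2$ to be $1$ instead of $d$. This does not affect its convergence conclusions. Convergence with annealed noise levels is proved in [3].

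**Existing lower bounds do not cover this problem.** The closest results are listed in Table 1. In [4] the adversary designs the gradient noise. In (1) the denoiser is deterministic, and an algorithm may replace Gaussian sampling by any quadrature rule.

The exact-oracle constructions in the table hide information in regions that the algorithm has not visited. An MMSE denoiser is analytic, so its values near one point determine the whole prior. The lower bound of [10] for diffusion sampling does allow all noise levels, but it concerns approximate scores.

| References | Target | Oracle | Number of calls |
|---|---|---|---|
| [1] | critical point of (1) | Lipschitz gradient-step denoiser | $O(d\Delta\varepsilon^{-4})$ |
| [4] | critical point | adversarial mean-squared smooth stochastic gradient | $\Omega(\varepsilon^{-3})$ |
| [5–8] | critical point | exact gradient of the objective | $\tilde\Omega(\varepsilon^{-2})$ |
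| [9] | $(\delta,\varepsilon)$-Goldstein point | exact subgradients, zero-respecting algorithms | $\Omega(\delta^{-1}\varepsilon^{-3})$ |
| this paper | critical point of (1) | exact MMSE denoisers at all levels | between $N_*^{1-o(1)}$ and $O(N_*)$ |

*Table 1. Related complexity results. The last row holds in the range of Theorem 1.*

**Denoiser calls are linear in the prior, while the regularizer is not.** A call is determined by finitely many linear functionals of $p$. We perturb a reference prior by a centered Gaussian field. The logarithm in (1) turns the local *variance* of this field into a term of $g_\sigma$. We can therefore write a hard objective into the variance, where even exact linear measurements read it only slowly.

Several ingredients have precedents:

- Products of low-dimensional instances are used by Ge, Lee and Lu [11] for normalizing constants.
- Chains of hidden directions come from [5], and low-dimensional versions appear in [6–8]. We need a Lipschitz chain whose next direction is only faintly visible. Ours uses cone functions like those of [12] and reuses coordinates as in reversible pebbling [13].
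- Our accounting of measurements resembles the hybrid argument of [14].

**Contributions.** **(a)** Section 2 records the $O(N_*)$ upper bound, which follows from known variance reduction (Proposition 1). **(b)** Section 3 proves our main result, a lower bound that matches it up to a subpolynomial factor when $\varepsilon/\sqrt d$ is small, $d\ge C\log^2(\sqrt d/\varepsilon)$ and $C\varepsilon^2\le\Delta\le d$ (Theorem 1 and Corollary 1). In this range, annealing and differentiation through the denoiser cannot improve the worst-case exponents. In particular, no algorithm has a dimension-free guarantee.

## 2 Complexity analysis: upper bound

Rescaling $x$ by $\sigma$ and dividing $F$ by $\lambda$ reduces (1) to $\sigma=\lambda=1$, with $(\Delta,\varepsilon)$ replaced by $(\Delta/\lambda,\sigma\varepsilon/\lambda)$. We use these units throughout. Let $\gamma$ be the standard Gaussian density in any dimension, and set
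$$G\varphi=\gamma\star\varphi,\qquad h=-\log p_1,\qquad g=Gh,\qquad D=D_1=\mathrm{Id}-\nabla h.$$

**Assumption 1.** (a) $D$ is $2$-Lipschitz. (b) $f$ is differentiable and $F(x_0)-\inf F\le\Delta$.

The Jacobian of $D$ is the posterior covariance of the clean image, so it is positive semidefinite. Assumption 1(a) thus makes $\nabla h$ and $\nabla g$ $1$-Lipschitz.

An *algorithm* knows $f,x_0,\Delta,\varepsilon$, but not $p$. It may be randomized and adaptive, with unlimited computation. A *call* at $(x,s)$, $s>0$, returns $p_s(x)$, $\nabla p_s(x)$ and $\nabla^2p_s(x)$ exactly. These determine $D_s(x)$ and its Jacobian.

The upper bound uses only values of $D$. We insert the recursive estimator of [15, 16] into SNORE Prox, as in [17]:
$$x_{t+1}\in\operatorname{Prox}_{f/4}(x_t-\hat g_t/4).\tag{2}$$
When $n$ divides $t$, $\hat g_t$ is the average of $n^2$ fresh samples of $\nabla h(x_t+z)$. Otherwise, $\hat g_t-\hat g_{t-1}$ is the average of $n$ fresh samples of $\nabla h(x_t+z)-\nabla h(x_{t-1}+z)$.

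**Proposition 1.** *Under Assumption 1, let $\varepsilon^2\le\min(\Delta,d)$, $n=\lceil16\sqrt d/\varepsilon\rceil$ and $K=\lceil432\Delta/\varepsilon^2\rceil$. Then $K$ iterations of (2) use $O(N_*)$ calls. A uniformly chosen $\hat x\in\{x_1,\dots,x_K\}$ satisfies $\|\nabla F(\hat x)\|\le\varepsilon$ with probability at least $2/3$.*

*Proof.* The proximal point exists because $f\ge\inf F-g$ and $g$ is $1$-smooth. Put $s_t=x_{t+1}-x_t$ and $e_t=\hat g_t-\nabla g(x_t)$. Proximal minimality and smoothness give
$$F(x_{t+1})\le F(x_t)-\langle e_t,s_t\rangle-\tfrac32\|s_t\|^2\le F(x_t)+\tfrac12\|e_t\|^2-\|s_t\|^2.$$
Let $S=\sum_{t<K}\mathbb E\|s_t\|^2$ and $E=\sum_{t<K}\mathbb E\|e_t\|^2$, which are finite by induction. Then $S\le\Delta+E/2$.

At a restart, $\mathbb E\|e_t\|^2\le d/n^2$. Between restarts, $e_t$ is a martingale whose increments have conditional variance at most $\|s_{t-1}\|^2/n$. Hence $E\le Kd/n^2+S$. It follows that $S\le2\Delta+Kd/n^2$ and $E\le2\Delta+2Kd/n^2$.

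The optimality condition in (2) gives $\|\nabla F(x_{t+1})\|\le5\|s_t\|+\|e_t\|$, so
$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{30S+6E}{K}\le\frac{72\Delta}{K}+\frac{42d}{n^2}\le\frac{\varepsilon^2}{3}.$$
Markov's inequality gives the probability bound. The number of calls is at most $n^2+3nK=O(N_*)$. ∎

## 3 Complexity analysis: lower bound

We state the main theorem and then develop its tools in Subsection 3.1. Subsections 3.2 and 3.3 treat the two terms of $N_*$. Write
$$\bar\varepsilon=\varepsilon/\sqrt d,\qquad\bar\Delta=\Delta/d,\qquad\tau=\log(1/\bar\varepsilon),$$
so that $N_*=\bar\Delta\bar\varepsilon^{-3}+\bar\varepsilon^{-2}$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $f=0$, and suppose that*
$$\tau\ge C_0,\qquad d\ge C_0\tau^2,\qquad C_0\varepsilon^2\le\Delta\le d.$$
*For every algorithm making at most*
$$\exp\Big(-C_0\sqrt\tau-\frac{C_0\tau}{\log d}\Big)\,N_*\tag{3}$$
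*calls, there is a prior satisfying Assumption 1 on which its output has $\|\nabla F(\hat x)\|>\varepsilon$ with probability at least $9/10$.*

Since $N_*\ge e^{2\tau}$, the quantity (3) is $N_*^{1-o(1)}$ as $\tau\to\infty$. The instances satisfy the assumptions made in [1] on $f$, $F$ and the denoiser.

**Corollary 1.** *Let $f(x)=\|\mathcal Ax-y_{\rm obs}\|^2/(2\sigma_y^2)$, and let $x_0$ minimize $f$. Theorem 1 holds for this $f$, with $d$ replaced everywhere by $\dim\ker\mathcal A$.*

For inpainting, $\dim\ker\mathcal A$ is the number of missing pixels.

*Proof.* Translate $x_0$ to the origin. Take the product of a hard prior on $\ker\mathcal A$ and a standard Gaussian on its orthogonal complement. Then $F$ separates, and its second part is known and minimal at the origin. ∎

**Remark 1.** Gaps of order at most $d$ are the natural range. Suppose that $f=0$ and $x_0\sim p$, with average pixel variance $R^2$. Then $\mathbb Eg(x_0)$ is the entropy of $p_1$, while $g\ge\frac d2\log(2\pi e)$ by Gibbs' inequality. The expected gap is therefore at most $\frac d2\log(1+R^2)$.

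### 3.1 Main technical results

We work under the hypotheses of Theorem 1 and set
$$q=\min\big\{\lfloor\sqrt{d/2}\rfloor,\lceil e^{\sqrt\tau}\rceil\big\},\quad j=2\Big\lceil\frac{\tau}{\log q}\Big\rceil+14,\quad\Gamma=9^jq^{25},\quad m=\Big\lfloor\frac d{2q^2}\Big\rfloor.$$
The constants $c,C$ and those in $O(\cdot)$ are absolute and independent of $C_0$. For large $C_0$, the integer $q$ exceeds any prescribed constant, and
$$q\ge200\tau,\quad j\le q,\quad q^{7-j/2}\le\bar\varepsilon,\quad\log\Gamma=O\Big(\sqrt\tau+\frac{\tau}{\log d}\Big),\quad\Gamma\bar\varepsilon\le1.\tag{4}$$

The hard prior is a product of $m$ blocks. A block has variables $(w,x)\in\mathbb R^{j\times q}\times\mathbb R^k$, with $k\le q^2$. It is built from a log-concave density $\varrho$ on $\mathbb R^k$ and a finite family of functions $(\phi_y)_{y\in\mathcal Y}$ on $\mathbb R^k$. We write
$$h_\varrho=-\log G\varrho,\qquad\tilde\phi_y=G(\varrho\phi_y)/G\varrho.$$
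Thus $\tilde\phi_y$ is the posterior mean of $\phi_y$ under the prior $\varrho$.

**Assumption 2.** $|\mathcal Y|\le e^{2q^6}$ and $\sum_y\phi_y^2\le2$. Each $\phi_y$ is $1$-Lipschitz, with $\int\phi_y^2\le2$ and $\int\tilde\phi_y^2\le2$.

Given variances $v_y\in[3/4,1]$, draw independent coefficients $X_{I,y}\sim\mathcal N(0,v_y)$ for $I\in\{1,\dots,q\}^j$ and $y\in\mathcal Y$. Define
$$p_X(w,x)=\gamma(w)\varrho(x)\big(1+q^{-7}\xi(w,x)\big),\qquad
\xi(w,x)=q^{-j/2}\sum_{I,y}X_{I,y}\,\phi_y(x)\prod_{i=1}^j\sin w_{i,I_i}.\tag{5}$$
When $p_X$ is a density, let $g_X=-G\log Gp_X$ be its regularizer, and put $W(x)=g_X(0,x)$.

**Lemma 1.** *There are a number $\vartheta\in[9^{-j}q^{-15},q^{-14}]$ and a function $\Theta$ on $[0,2]$, depending only on $q$ and $j$, with*
$$\Theta'=\vartheta(1+O(q^{-7})),\qquad\Theta''=O(\vartheta q^{-7}),$$
*such that under Assumption 2 the following hold on an event $\Omega$ of probability at least $1/2$.*

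*(a) $p_X$ is a probability density whose denoiser is $(1+1/q)$-Lipschitz. If $\varrho=\gamma$, the denoiser is $2/3$-Lipschitz.*

*(b) For all $(w,x)$, we have $g_X(w,x)\ge W(x)$ and $\|\nabla W(x)\|\le4\|\nabla g_X(w,x)\|$.*

*(c) With $B=\sum_yv_y\tilde\phi_y^2$,*
$$W=\mathrm{const}+Gh_\varrho+G(\Theta\circ B)+Z,\qquad\sup|Z|\le\bar\varepsilon,\quad\sup\|\nabla Z\|\le\bar\varepsilon.$$

Lemma 1 lets us shape the regularizer by choosing the variances. Its proof is in Appendix A. The next lemma limits what can be learned about them.

A *strategy* is a deterministic adaptive rule that observes linear measurements $Y_t=\langle a_t,X\rangle$. By Gram–Schmidt, we may take the $a_t$ orthonormal. By appending dummy coordinates of variance one, we may also fix their number.

**Lemma 2.** *Let $\frac34I\preceq\Sigma_0,\Sigma_1\preceq I$ and $E=\Sigma_1-\Sigma_0$. For a given strategy, let $P_i$ be the law of $(Y_1,\dots,Y_t)$ when $X\sim\mathcal N(0,\Sigma_i)$. If $\sum_{r\le t}\|Ea_r\|^2\le s$ on a set $\mathcal E$ of transcripts, then*
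$$P_1(\mathcal E)\le e^{3s}\sqrt{P_0(\mathcal E)}.$$

*Proof.* Let $A=A(Y)$ have rows $a_1,\dots,a_t$. Given the past answers, the next measurement vector is fixed, and $X$ is a Gaussian vector conditioned on linear equations. By induction, under covariance $\Sigma$ the density of the transcript at $Y$ equals the density of $\mathcal N(0,A\Sigma A^\top)$ at $Y$.

Introduce a third covariance $\Sigma_2=\Sigma_1+E+8E^2\succ0$. Let $\mathsf p_i$ be the three transcript densities, and put
$$C_i=A\Sigma_iA^\top,\quad H=C_1^{-1/2}AEA^\top C_1^{-1/2},\quad Q=8C_1^{-1/2}AE^2A^\top C_1^{-1/2}.$$
Then $\|H\|\le1/3$. Since $A^\top A\preceq I$, we also have $Q\succeq8HC_1H\succeq6H^2$.

For $|u|\le1/3$,
$$\frac{1-u}{1-2u}=1+u+\frac{2u^2}{1-2u}\le1+u+6u^2.$$
Hence $I+H+Q\succeq(I-H)(I-2H)^{-1}$. Taking inverses gives
$$(I+H+Q)^{-1}+(I-H)^{-1}\preceq2I,$$
which says that $C_2^{-1}+C_0^{-1}\preceq2C_1^{-1}$. Moreover,
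$$\frac{\det C_0\det C_2}{(\det C_1)^2}=\det(I-H)\det(I+H+Q)\le e^{\operatorname{tr}Q},$$
and $\operatorname{tr}Q\le32s/3$ on $\mathcal E$. Thus $\mathsf p_1\le e^{8s/3}\sqrt{\mathsf p_0\mathsf p_2}$ on $\mathcal E$. We integrate over $\mathcal E$ and apply Cauchy–Schwarz, using $\int\mathsf p_2=1$. ∎

We now reduce Theorem 1 to one block. Put $\varepsilon_1=6\varepsilon/\sqrt m$, so that $q\bar\varepsilon\le\varepsilon_1\le12q\bar\varepsilon$. Consider a block with deterministic $\varrho$ and $(\phi_y)$ satisfying Assumption 2, a deterministic point $x_*\in\mathbb R^k$, and random variances. Call it *$N$-hard* if:

- on $\Omega$, $W(x_*)-\inf W\le\Delta/m$;
- every strategy with at most $q^5N$ measurements and output $\hat x\in\mathbb R^k$ satisfies $\mathbb P(\Omega,\ \|\nabla W(\hat x)\|\le\varepsilon_1)\le1/40$.

**Lemma 3.** *If an $N$-hard block exists, the conclusion of Theorem 1 holds for algorithms making at most $N$ calls.*

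*Proof.* Take the product of $m$ independent copies, each conditioned on $\Omega$. Give the remaining coordinates a standard Gaussian prior. Translate so that $x_0$ corresponds to $(0,x_*)$ in every block and to $0$ elsewhere. The denoiser acts blockwise and the regularizer is additive, so Lemma 1(a,b) gives Assumption 1.

Fix the random seed and all blocks but one. A call is determined by the value, gradient and Hessian of $p_X\star\mathcal N(0,s^2I)$ at one point. These are at most $1+2q^2+4q^4\le q^5$ known affine functions of $X$. The algorithm thus defines a strategy, extended arbitrarily to answers that no prior produces.

After conditioning on $\Omega$, each block has $\|\nabla W(\hat x)\|\le\varepsilon_1$ with probability at most $1/20$. By Markov's inequality, with probability at least $9/10$ at least half the blocks violate this inequality. Lemma 1(b) then gives $\|\nabla F\|\ge\sqrt{m/2}\,\varepsilon_1/4>\varepsilon$ at the output. Averaging over the prior yields a fixed hard prior. ∎

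### 3.2 The term $d\varepsilon^{-2}$ with a contractive denoiser

**Proposition 2.** *There is an $N$-hard block with $N=\Gamma^{-2}\bar\varepsilon^{-2}$ and $\varrho=\gamma$.*

By Lemma 1(a), this part of the lower bound already holds for strongly convex objectives.

*Proof.* Take $k=1$ and the single function $\phi(x)=e^{-(x-2)^2}$. Then $\tilde\phi(x)=2^{-1/2}e^{-(x-4)^2/8}$, and Assumption 2 holds. For variance $v$, Lemma 1(c) gives $|W'(x)-P(x,v)|\le\bar\varepsilon$, where
$$P(x,v)=x/2+G\big[v\,\Theta'(v\tilde\phi^2)\,(\tilde\phi^2)'\big](x).$$
We have $|P(x,v)-x/2|\le1/4$ and
$$\partial_vP(x,v)=\vartheta\big((G(\tilde\phi^2))'(x)+O(q^{-7})\big).$$
The function $G(\tilde\phi^2)$ is a Gaussian bump centered at $4$. Hence $c\vartheta\le\partial_vP\le C\vartheta$ for $|x|\le1$.

Set $\eta=4\varepsilon_1/(c\vartheta)$, so that $\eta\le\Gamma\bar\varepsilon q^{-6}\le q^{-6}$. Let $K=10^6$, and draw $v$ uniformly from the values $v_i=1-i\eta$, $0\le i<K$.

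Choose $x_*\in[-1,1]$ with $P(x_*,1)=0$. On $\Omega$, we have $|W'(x_*)|\le CK\varepsilon_1$, and $W$ is $1/3$-strongly convex. Its gap at $x_*$ is therefore $O(\varepsilon^2/m)$, which is at most $\Delta/m$ for large $C_0$.

The sets $\mathcal S_i=\{x:|P(x,v_i)|<2\varepsilon_1\}$ lie in $[-1,1]$ and are disjoint. On $\Omega$, if $v=v_i$ and $|W'(\hat x)|\le\varepsilon_1$, then $\hat x\in\mathcal S_i$. Let $P_i$ be the law of the transcript for variance $v_i$. Since $q^5N(K\eta)^2\le1$, Lemma 2 gives
$$\frac1K\sum_iP_i(\hat x\in\mathcal S_i)\le\frac{e^3}K\sum_i\sqrt{P_0(\hat x\in\mathcal S_i)}\le\frac{e^3}{\sqrt K}<\frac1{40}.\qquad∎$$

### 3.3 The term $\sqrt d\,\Delta\varepsilon^{-3}$ with a chain of hidden keys

We now force the algorithm to solve many variance estimation problems in succession. Let $k=q^2$, and split $x=(x^1,\dots,x^q)$ into $q$ *registers* in $\mathbb R^q$. Let $T=2^J-1$, with $1\le J\le q$.

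The *keys* $u_1,\dots,u_T$ are independent and uniform in $\{\pm q^{-1/2}\}^q$. Key $n$ is assigned a register $i(n)$. A point $x$ *holds* key $n$ if $2\langle u_n,x^{i(n)}\rangle>\|x^{i(n)}\|$. By Hoeffding's inequality, a fixed point holds a given key with probability at most $e^{-q/8}$.

**Lemma 4.** *There are a deterministic assignment $i(\cdot)$ and $20$-Lipschitz functions $\Phi^{(0)},\dots,\Phi^{(T)}=\Phi$, with values in $[0,1500q^5T]$, such that $\Phi^{(n)}$ depends only on $u_1,\dots,u_n$ and the following hold.*

*(a) Let $1\le n\le T$. If $x$ holds no key of index at least $n$, then $\Phi(x)=\Phi^{(n)}(x)$ and $|\Phi(x)-\Phi^{(n-1)}(x)|\le q^5$.*

*(b) If $x$ does not hold key $T$, there is a vector $e$ with $\|e\|\le1$, supported on one register $i$, such that one of the following holds almost everywhere on the ball of radius $q^5$ around $x$:*
$$\text{(D1)}\quad\partial_e\Phi\ge1/q;\qquad\qquad\text{(D2)}\quad\partial_e\Phi\ge0\ \text{ and }\ \partial_e\|x^i\|\le-1/8.$$
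*If $\|x\|\ge q^7T$, alternative (D2) can be chosen.*

Part (a) says that the next key has only a small effect until it is held. Part (b) will exclude critical points until the last key is held. The construction is in Appendix B.

**Lemma 5.** *Let $\mathcal Y\subset\mathbb R^k$ be finite and $v_y=1-\eta\Phi(y)$, where $\eta\ge e^{-q/200}$ and $\eta q^6T\le1$. Put $M=\lfloor\eta^{-2}q^{-10}\rfloor$. The output of a strategy with $TM$ measurements holds key $T$ with probability at most $1/40$.*

*Proof.* Let $\Sigma^{(n)}$ be the diagonal covariance obtained by using $\Phi^{(n)}$ in place of $\Phi$. These covariances lie between $\frac34I$ and $I$.

Let $\Pi_n$ be the projection on the coordinates $(I,y)$ for which $y$ holds a key of index at least $n$. Define
$$\ell_n(t)=\sum_{r\le t}\|\Pi_na_r\|^2\quad(n\ge1),\qquad\ell_0(t)=t.$$
Each $\ell_n$ grows by at most one per measurement. Lemma 4(a), applied at $n$ and (when $n>1$) at $n-1$, gives
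$$\sum_{r\le t}\big\|(\Sigma^{(T)}-\Sigma^{(n-1)})a_r\big\|^2\le\eta^2q^{10}\ell_{n-1}(t)+\ell_n(t)/16.\tag{6}$$

Suppose that the output holds key $T$. If $\ell_n(nM)>1$ for some $n$, take the least such $n$ and then the first $t$ with $\ell_n(t)>1$. Since $t\le nM$ and $\ell_{n-1}((n-1)M)\le1$, the event
$$\mathcal E_{n,t}=\{\ell_{n-1}(t)\le M+1,\ 1<\ell_n(t)\le2\}$$
occurs. If there is no such $n$, the event
$$\mathcal E_*=\{\ell_{T-1}(TM)\le M+1,\ \ell_T(TM)\le1,\ \hat x\text{ holds key }T\}$$
occurs, and we set $(n,t)=(T,TM)$. For fixed keys, each of these events depends only on the first $t$ answers, and on it the right side of (6) is at most $3$.

Under $\Sigma^{(n-1)}$, the transcript is independent of $u_n,\dots,u_T$. Averaging over these keys gives $\mathbb E\ell_n(t)\le tTe^{-q/8}$. Thus $\mathcal E_{n,t}$ has probability at most $T^2Me^{-q/8}$ under $\Sigma^{(n-1)}$. Likewise, $\mathcal E_*$ has probability at most $e^{-q/8}$ under $\Sigma^{(T-1)}$.

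We apply Lemma 2 for fixed keys and average with Jensen's inequality. Since $T^2M\le\eta^{-4}$, the total probability under the true covariance is at most
$$(T^2M+1)\,e^9\sqrt{T^2Me^{-q/8}}\le2e^9\eta^{-6}e^{-q/16}\le1/40.\qquad∎$$

**Proposition 3.** *If $\bar\Delta\ge\Gamma\bar\varepsilon$, there is an $N$-hard block with $N=\Gamma^{-4}\bar\Delta\bar\varepsilon^{-3}$.*

*Proof.* **Construction.** Define
$$\phi(x)=\prod_{l=1}^kq^{-1}\cos\Big(\frac{\pi x_l}{2q^2}\Big)\mathbf 1_{|x_l|\le q^2}.$$
This function is $1$-Lipschitz, takes values in $[0,1]$, and has $\|\phi\|_2=1$. It satisfies $\|\phi(\cdot+z)-\phi\|_2\le\pi\|z\|/(2q^2)$, so $b=\|G\phi\|_2^2$ lies in $[1/2,1]$. Since $(G\phi)^2\le G(\phi^2)$, the symmetric density $\kappa=(G\phi)^2/b$ has second moment $O(q^6)$.

Set $\mu=q^3\bar\varepsilon$ and $\eta=\mu/(b\vartheta)$. Let $T$ be the largest integer of the form $2^J-1$ not exceeding $\bar\Delta/(\Gamma\bar\varepsilon)$. By (4) and $\bar\Delta\le1$,
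$$e^{-q/200}\le\mu\le q^{-14}\eta,\qquad\eta\le\Gamma\bar\varepsilon q^{-6},\qquad\eta q^6T\le1,\qquad J\le q.\tag{7}$$
Put
$$V(x)=\frac1{2q}\sum_{i=1}^q\|x^i\|,\qquad\varrho\propto e^{-\mu V},\qquad\psi(y)=(1-e^{-q}\|y\|)_+,\qquad v=1-\eta\Phi.$$
With mesh $r=e^{-q^4}$, we take
$$\mathcal Y=\{y\in r\mathbb Z^k:\|y\|<e^q\},\qquad\phi_y=r^{k/2}\sqrt{\psi(y)}\,\phi(\cdot-y),\qquad v_y=v(y).$$

**The reference posterior is almost Gaussian.** Under the prior $\varrho$ and given a noisy point $x$, the displacement from $x$ to the clean point has density
$$\gamma_x(z)\propto\gamma(z)e^{-\mu(V(x+z)-V(x))}.$$
Since $V$ is $1$-Lipschitz, $\gamma_x(z)\le\bar\gamma(z):=\gamma(z)e^{\mu(\|z\|+q)}$, and $\int\bar\gamma=1+O(\mu q)$. Consequently $\|\gamma_x-\gamma\|_1=O(\mu q)$, and
$$h_\varrho=\mathrm{const}+\mu V+O(\mu q),\qquad\nabla h_\varrho(x)=\mu\int\nabla V(x+z)\gamma_x(z)\,dz=\mu G\nabla V(x)+O(\mu^2q).\tag{8}$$

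The sums $\sum_y\phi_y(x)^2$ and $B(x)$ are Riemann sums in $y$ of $4$-Lipschitz functions supported in the ball of radius $e^q$. Their errors are at most $4rq(3e^q)^k\le e^{-q}$. In particular, $\sum_y\phi_y^2\le2$. We also have $|\mathcal Y|\le(3e^q/r)^k\le e^{2q^6}$, and Jensen's inequality gives $\int\tilde\phi_y^2\le r^k\int\bar\gamma\le2$. So Assumption 2 holds.

Replacing $\gamma_x$ by $\gamma$ changes the function $y\mapsto\int\phi(x+z-y)\gamma_x(z)\,dz$ by $O(\mu q)$ in $L^2$. Therefore, uniformly on $\mathbb R^k$,
$$B=b\,\kappa\star(\psi v)+O(\mu q).\tag{9}$$

**The gap.** From (7) and (9), $|B(x)-b|\le C(\eta q^5T+e^{-q}\|x\|)$. It follows that
$$|G(\Theta\circ B)(x)-\Theta(b)|\le C\mu q^5T+\frac{\mu\|x\|}{2q}.$$
As $V(x)\ge\|x\|/(2q)$, Lemma 1(c) and (8) give, on $\Omega$,
$$W(0)-\inf W\le\mu q^6T\le\bar\Delta\le\Delta/m.$$
We take $x_*=0$.

**The gradient.** For bounded $\varphi$, we have $\|\nabla G\varphi\|\le\sup|\varphi|$. The error in (9) thus changes $\nabla G(\Theta\circ B)$ by $O(\vartheta\mu q)$. In the remaining term we use
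$$\Theta'=\vartheta(1+O(q^{-7})),\qquad\nabla(\psi v)=-\eta\psi\nabla\Phi+O(e^{-q}),$$
and the fact that $\psi$ is $e^{-q}$-Lipschitz. Let $\zeta$ have density $G\kappa$. Together with (8) and $\|\nabla Z\|\le\mu q^{-3}$, this gives, on $\Omega$,
$$\mu^{-1}\nabla W(x)=\mathbb E\nabla V(x+\sqrt2z)-\psi(x)\,\mathbb E\nabla\Phi(x+\zeta)+O(q^{-3}).\tag{10}$$
Both displacements have norm less than $q^5$, except with probability $O(q^{-4})$.

Suppose that $x$ does not hold key $T$. Take $e$ from Lemma 4(b), choosing (D2) if $\|x\|\ge q^7T$.

- Under (D2), the inner product of (10) with $e$ is at most $-1/(16q)+O(q^{-3})$.
- Under (D1), we have $\|x\|<q^7T\le e^{q/2}$, so $\psi(x)\ge0.9$. The inner product is at most $(0.5-0.9)/q+O(q^{-3})$.

In both cases $\|\nabla W(x)\|\ge\mu/(20q)>\varepsilon_1$.

Finally, $T\ge\bar\Delta/(3\Gamma\bar\varepsilon)$ and $M\ge q^2/(2\Gamma^2\bar\varepsilon^2)$, so $q^5N\le TM$. Lemma 5 completes the proof. ∎

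*Proof of Theorem 1.* By (4), the quantity (3) is at most $\Gamma^{-5}N_*$ for large $C_0$. If $\bar\Delta\ge\Gamma\bar\varepsilon$, this is at most $\Gamma^{-4}\bar\Delta\bar\varepsilon^{-3}$, and we use Proposition 3. Otherwise it is at most $\Gamma^{-2}\bar\varepsilon^{-2}$, and we use Proposition 2. Lemma 3 concludes in both cases. ∎

## 4 Conclusion

The $O(d\Delta\varepsilon^{-4})$ guarantee of SNORE Prox can be lowered by variance reduction to $O(\sqrt d\,\Delta\varepsilon^{-3}+d\varepsilon^{-2})$. In the range of Theorem 1, any further worst-case gain is subpolynomial, even with exact MMSE denoisers at all noise levels.

The result concerns exponents. Its constants are large, and the hard priors are not models of natural images. We leave open the subpolynomial factor, dimensions below $C_0\tau^2$, and gaps much larger than $d$.

## A Proof of Lemma 1

We use two classical facts.

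- An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by at least $t$ with probability at most $2e^{-t^2/(2L^2)}$.
- A density proportional to $\gamma$ times a log-concave function has covariance at most $I$ (Brascamp–Lieb).

We first prove a bound on suprema.

**Lemma 6.** *Let $U$ be a random continuous function on $\mathbb R^k$, $k\le q^2$, with $\mathbb P(|U(x)|\ge t)\le2e^{-t^2/(2s(x)^2)}$ for all $x$ and $t>0$. Suppose that $s\le1$ and $\int s^2\le e^{q^7}$. Then*
$$\mathbb P\big(\sup|U|>2q^5,\ \operatorname{Lip}U\le e^{q^7}\big)\le e^{-q^9}.$$

*Proof.* On this event, $|U|\ge q^5$ on a cube of side $e^{-q^7}$, whose volume is at least $e^{-q^9}$. For $t=q^5$ and $s\le1$, we have $2e^{-t^2/(2s^2)}\le s^2e^{-t^2/4}$. The expected volume of $\{|U|\ge q^5\}$ is thus at most $e^{q^7-q^{10}/4}$. Markov's inequality concludes. ∎

*Proof of Lemma 1.* Put $\nu=q^{-7}$.

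**Proof of (a).** The field $\xi$ is affine in each variable $\sin w_{i,l}$. To bound it, it suffices to consider the at most $2^{q^2}$ patterns in which all these sines equal $\pm1$.

For a fixed pattern, $\xi/\sqrt2$ satisfies the tail bound of Lemma 6 with $s^2=\frac12\sum_y\phi_y^2$. Its Lipschitz constant in $x$ has expectation at most $|\mathcal Y|$, so it exceeds $e^{q^7}$ with probability at most $e^{2q^6-q^7}$. By a union bound, with probability at least $3/4$,
$$\sup|\nu\xi|\le3q^{-2}.\tag{11}$$
Then $p_X\ge0$. Its integral is one because each sine has mean zero.

Let $\Xi$ be the posterior mean of $\xi$ under the reference prior $\gamma\otimes\varrho$. The reference posterior in the first variable is $\mathcal N(w/2,I/2)$, so
$$\Xi(w,x)=q^{-j/2}\sum_{I,y}X_{I,y}\chi_I(w)\tilde\phi_y(x),\qquad\chi_I(w)=\prod_{i=1}^je^{-1/4}\sin(w_{i,I_i}/2).$$
Moreover, $Gp_X=G(\gamma\otimes\varrho)\,(1+\nu\Xi)$.

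The posterior under $p_X$ has density $(1+\nu\xi)/(1+\nu\Xi)\le1+1/q$ relative to the reference posterior. Comparing second moments about the reference posterior mean gives
$$0\preceq\nabla D\preceq(1+1/q)\operatorname{diag}(I/2,\,I).\tag{12}$$
If $\varrho=\gamma$, the second block is also $I/2$. This proves (a).

**Proof of (b).** By (12), $g_X$ is $1$-smooth and $1/3$-strongly convex in $w$. It is even in $w$ because $j$ is even. Hence $w=0$ minimizes $g_X(\cdot,x)$, and $\|\nabla_wg_X(w,x)\|\ge\|w\|/3$. Therefore
$$\|\nabla W(x)\|\le\|\nabla_xg_X(w,x)\|+\|w\|\le4\|\nabla g_X(w,x)\|.$$

**Proof of (c).** Fix a smooth compactly supported function $\Lambda$ equal to $-\log(1+t)$ on $[-1/2,1/2]$. Define
$$U(x)=\mathbb E_z\Lambda(\nu\Xi(z,x)).$$
Under (11), $W=\mathrm{const}+Gh_\varrho+GU$.

For fixed $(z,x)$, the variable $\Xi(z,x)$ is centered Gaussian with variance $\omega(z)B(x)$, where $\omega=q^{-j}\sum_I\chi_I^2\le1$. Jensen's inequality gives $B\le2$. Thus $\mathbb E_XU=\Theta\circ B$, with
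$$\Theta(t)=\mathbb E_z\Psi(\nu^2\omega(z)t),\qquad\Psi(s)=\int_{\mathbb R}\Lambda(\sqrt s\,u)\gamma(u)\,du.$$
The heat equation and $\Lambda''(0)=1$ give $\Psi'(s)=\frac12+O(\sqrt s)$ and $\Psi''=O(1)$. The estimates on $\Theta$ follow, with
$$\vartheta=\frac{\nu^2}2\,\mathbb E\omega(z)=\frac{q^{-14}}2\Big(\frac{e^{-1/2}(1-e^{-1/2})}2\Big)^j\in[9^{-j}q^{-15},q^{-14}].$$

It remains to bound $Z=G(U-\mathbb E_XU)$. Let $S=\sum_y\tilde\phi_y^2$, so that $S\le2$ and $\int S\le2|\mathcal Y|$. The functions $\chi_I$ are orthogonal in $L^2(\gamma)$ and bounded by one. A change $\delta X$ in the coefficients therefore satisfies
$$\mathbb E_z|\delta\Xi(z,x)|^2\le q^{-j}S(x)\|\delta X\|^2.$$
By Cauchy–Schwarz, both $Z(x)$ and
$$\partial_lZ(x)=\mathbb E_z\big[z_l\,(U-\mathbb E_XU)(x+z)\big]$$
are $Cq^{-j/2}\sqrt{GS(x)/2}$-Lipschitz functions of $X$. They are centered, and the covariance of $X$ is at most $I$. They are also $O(1)$-Lipschitz in $x$, because $U$ is bounded.

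We divide these $k+1$ functions by $Cq^{-j/2}$ and apply Gaussian concentration and Lemma 6, with $s^2=GS/2$. With probability at least $3/4$,
$$\max\big(\sup|Z|,\ \sup\|\nabla Z\|\big)\le2Cq^{6-j/2}\le\bar\varepsilon.$$
We let $\Omega$ be the intersection of this event with (11). ∎

## B Proof of Lemma 4

**Construction.** Put $\alpha=1/q$, $K=300q$ and $R^*=10^5qT$. Write $[t]_a^b=\min(\max(t,a),b)$ for $a\le b$.

Take the complete binary tree with $J$ levels. Number its nodes $1,\dots,T$ so that each node comes after its left subtree and before its right subtree. Let $i(n)$ be the height of node $n$, with leaves at height one. Define
$$R_0=0,\qquad R_i=2R_{i-1}+\alpha(2R_{i-1}+K+200).$$
Since $R_i\le2(1+\alpha)R_{i-1}+500$ and $J\le q$, we have $R_i\le1500(2^i-1)$.

For a node $n$ of height $i$, write $y=x^i$ and $R=R_{i-1}$. Let $\Phi_-$ and $\Phi_+$ be the functions of its left and right children, both zero for a leaf. Set
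$$\beta_n=\min\big(2\langle u_n,y\rangle-\|y\|,\ R^*-\|y\|\big),\qquad a_n=(\Phi_--R+100)_+,$$
$$\Phi_n=[\beta_n-50]_{\Phi_-}^{R+\Phi_+}+\alpha[\beta_n]_0^{2R+K}+\alpha[\beta_n+a_n]_0^{200}.\tag{13}$$
The first term switches from the left subtree to the right one as $\beta_n$ grows. The second rewards holding the key. The third gives a small hint about the key once the left subtree is finished.

By induction, $\Phi_n\in[0,R_i]$, $a_n\in[0,100]$, and $\Phi_n$ depends only on registers $1,\dots,i$. Formula (13) is nondecreasing in $\beta_n$, $\Phi_-$ and $\Phi_+$.

As $\beta_n$ is $3$-Lipschitz, $\Phi_n$ is $L_i$-Lipschitz, where $L_0=3$ and $L_i=L_{i-1}+\alpha(6+L_{i-1})$. Thus $L_i=9(1+\alpha)^i-6<20$.

We define $\Phi(x)=q^5\Phi_{\rm root}(x/q^5)$, and let $\Phi^{(n)}$ be the same function with $u_{n+1},\dots,u_T$ replaced by zero. Holding a key is invariant under scaling, and a zero key is never held. We may therefore argue with the unscaled functions.

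We use two observations. First, if $x$ does not hold key $n$, then $\beta_n\le0$ and
$$\Phi_n=\Phi_-+\alpha[\beta_n+a_n]_0^{200}.\tag{14}$$
Second, if $x$ does not hold the last key in the subtree of $n$, then
$$\Phi_n(x)\le R_i-300.\tag{15}$$
For a leaf, (15) follows from (14) and $R_1=300+200\alpha$. For other nodes, it follows by induction from $R_i-\Phi_n\ge R-\Phi_+$.

**Proof of (a).** Suppose that $x$ holds no key of index at least $n$. We show by induction on the height that, for every node $l$ whose subtree contains an index at most $n$, the value $\Phi_l(x)$ is unchanged when the keys after $n$ are set to zero.

- If $l<n$, its own key is unchanged. Both child subtrees are empty or contain an index at most $n$.
- If $l=n$, formula (14) does not involve the right child.
- If $l>n$, its left subtree contains an index at most $n$. The last key of that subtree is $l-1\ge n$, which is not held. By (15), $a_l=0$, so (14) gives $\Phi_l=\Phi_-$ for both sequences of keys.

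This proves $\Phi(x)=\Phi^{(n)}(x)$.

By (14), also setting $u_n$ to zero changes $\Phi_n(x)$ by at most $200\alpha$. Each ancestor multiplies this change by at most $1+\alpha$. After scaling, the total change is at most $600q^4\le q^5$.

**Proof of (b).** Fix $x$ and work on the open unit ball around it. We prove by induction that, for every node of height $i$, either $\Phi_n$ admits a direction satisfying (D1) or (D2) in one of the registers $1,\dots,i$, or
$$\Phi_n\ge R_i-6\alpha i\quad\text{on the ball}.\tag{F}$$
An empty subtree satisfies (F) with $i=0$. On the ball, $\beta_n$ differs from $\beta_n(x)$ by less than $3$. Write $\hat y=y/\|y\|$ at the center. If $\|y\|\ge30$, the radial unit vector at any point of the ball is within $1/15$ of $\hat y$.

*Case 1: $\beta_n(x)\ge2R+K-3$.* On the ball,
$$\Phi_n=R+\Phi_++200\alpha+\alpha\min(\beta_n,2R+K).$$
A direction for the right child does not change $\beta_n$, so it also works for $\Phi_n$. If the right child satisfies (F), so does $\Phi_n$.

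In the remaining cases, $\beta_n<2R+K\le1800qT$ throughout the ball.

*Case 2: $\|y\|\ge30$ and $\langle u_n,\hat y\rangle\le0.6$.* Take $e=(u_n-\hat y)/2$. Then $\langle u_n,e\rangle\ge0$, and $\partial_e\|x^i\|\le-0.2+1/15<-1/8$ on the ball. Both arguments of the minimum defining $\beta_n$ increase along $e$. This gives (D2).

*Case 3: $\|y\|\ge30$ and $\langle u_n,\hat y\rangle>0.6$.* At the center, the first argument of the minimum exceeds $\|y\|/5\ge6$.

If $\|y\|\le R^*/2$, the second argument exceeds $1800qT$ on the ball. So $\beta_n$ equals the first argument and lies in $(0,2R+K)$. For $e=u_n$ we have $\partial_e\beta_n\ge1$, and the second term of (13) gives (D1).

If $\|y\|>R^*/2$, the first argument exceeds $1800qT$ on the ball, so $\beta_n$ equals the second. The direction $e=-\hat y$ gives (D2).

*Case 4: $\|y\|<30$.* On the ball, $\beta_n$ equals the first argument and lies in $(-93,31)$. The first term of (13) is then $\Phi_-$. By monotonicity, a direction for the left child also works for $\Phi_n$.

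If instead the left child satisfies (F), then $a_n\in[94,100]$ and $\beta_n+a_n\in(0,200)$. For $e=u_n$, the third term of (13) gives (D1).

This completes the induction. If $x$ does not hold key $T$, inequality (15) excludes (F) at the root, so a direction exists.

Finally, a point of norm at least $q^7T$ has, in unscaled variables, a register $y$ of norm at least $q^{3/2}T\ge R^*+101$. On the unit ball, every node using this register has $\beta_n\le-100$ and hence $\Phi_n=\Phi_-$. The root function does not depend on this register there, and $e=-\hat y$ gives (D2). ∎
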